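# When does semi-supervised learning need all the data? Minimax rates beyond linear models

Claude

*Autonomous unpublished manuscript*

**Abstract.** For linear classification of a symmetric two-Gaussian mixture, Ţifrea, Yüce, Sanyal and Yang showed that semi-supervised learning (SSL) has the same minimax rate as the better of supervised learning (SL) and unsupervised learning (UL). They asked what happens beyond linear models. We determine the minimax excess risk, up to logarithmic factors, when the class means are Hölder functions of a covariate and satisfy a margin condition. Over a polynomial range of labeled and unlabeled sample sizes, the rate is a *product* $n_l^{-a}n_u^{-b}$ with $a,b>0$. Both samples therefore enter the leading term, and SSL is polynomially faster than both baselines on one fixed class of distributions. The SSL error can be almost as small as the square of the better baseline's error. The lower bound uses percolation to hide the orientation of the classes. The upper bound uses isoperimetry, and is attained in polynomial time without knowledge of the margin exponent.

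## 1 Introduction

Semi-supervised learning is used in the hope that labeled and unlabeled data complement each other. Most theoretical guarantees describe a one-sided situation instead. Unlabeled data is so plentiful that it reveals the clusters, and labels are needed only to name them [15, 16].

Ţifrea et al. [19] made this concern precise. They compared SSL with SL and with UL+, which learns a classifier from unlabeled data and uses labels only to choose its sign. For a symmetric two-Gaussian mixture model (2-GMM) with signal-to-noise ratio (SNR) $s\le1$, they found that the two samples act through the sum $n_l+s^2n_u$. One of the two summands can always be dropped at a constant cost. They left open whether other distributions, in particular nonlinear ones, let SSL gain with a small unlabeled sample. We study a strong form of their question:

> *Is there a fixed, natural class of distributions on which SSL has a faster rate than both SL and UL+, and on which enlarging either sample improves that rate?*

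In Sections 2 and 3 we answer it positively. We keep the 2-GMM and let its mean depend smoothly on an observed covariate. We impose the two usual conditions of nonparametric classification, smoothness $\beta$ and a margin exponent $\alpha$, and we make no cluster assumption.

As an example, take Lipschitz means in $\mathbb R^2$, a covariate in the unit square, and $\alpha=3/2$. Up to logarithmic factors, the SL rate is $n_l^{-1/2}$ and the UL+ rate is $n_u^{-1/4}$. The SSL rate is

$$
\begin{cases}
(n_ln_u)^{-1/4}, & n_l\le n_u\le n_l^{3/2},\\
n_l^{-1/2}\,n_u^{-1/12}, & n_l^{3/2}\le n_u\le n_l^{3},\\
n_u^{-1/4}, & n_l^3\le n_u .
\end{cases}
$$

The two product laws have different causes. In the first, the risk concentrates where the local SNR makes the two samples equally informative. In the second, unlabeled data limits the total *surface area* of the regions whose orientation is uncertain, and labeled data limits their *diameter*.

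## 2 Problem setting and background

### 2.1 Nonlinear classification for 2-GMM data

**Data distribution.** The input is $X=(T,Z)\in[0,1]^m\times\mathbb R^d$, where

$$
T\sim\mathrm{Unif}[0,1]^m,\qquad Y\sim\mathrm{Unif}\{-1,1\},\qquad Z=Y\theta(T)+\xi,\qquad \xi\sim N(0,I_d),
$$

and $T,Y,\xi$ are independent. Given $T=t$, this is the model of [19] with SNR $\|\theta(t)\|$. The Bayes classifier is $\operatorname{sign}\langle\theta(t),z\rangle$.

Let $k=\lceil\beta\rceil-1$, and let $|\cdot|$ denote Lebesgue measure. The class $\mathcal F$ consists of all $\theta:[0,1]^m\to\mathbb R^d$ with the following properties.

- **Smoothness.** All derivatives of order at most $k$ are bounded by $L$. Those of order $k$ are $(\beta-k)$-Hölder with constant $L$.
- **Margin.** $|\{t:\|\theta(t)\|\le u\}|\le Mu^\alpha$ for all $u>0$.

The second condition is the analogue for the local SNR of Tsybakov's margin condition [5]. The parameters $m,d,\alpha,\beta,L,M$ are fixed, and the constants in $\lesssim$ and $\asymp$ may depend on them. The notation $\tilde\Theta$ also hides powers of $\log n_u$.

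**Evaluation metric.** For any classifier $f(t,z)\in\{-1,1\}$, the excess risk $\mathcal E(f,\theta)$ is its prediction error minus the Bayes error. It decomposes as

$$
\mathcal E(f,\theta)=\int e\big(\theta(t),f(t,\cdot)\big)\,dt,
$$

where $e$ is the excess risk in the linear 2-GMM.

### 2.2 Learning paradigms

**1) SSL.** We write $R_{\rm SSL}=\inf_{\hat f}\sup_{\theta\in\mathcal F}\mathbb E\,\mathcal E(\hat f,\theta)$, where $\hat f$ uses $n_l$ labeled and $n_u$ unlabeled independent samples.

**2) SL.** $R_{\rm SL}$ is the same quantity when $\hat f$ uses only the labeled sample.

**3) UL+.** Here $\hat f$ uses only the unlabeled sample, and $R_{\rm UL+}$ is the minimax value of $\mathbb E\min_\pm\mathcal E(\pm\hat f,\theta)$. Granting the better sign for free can only help this baseline.

**4) UL with a local sign oracle.** A single sign may seem too little help in a nonlinear problem. We therefore also consider the minimax risk $R_{\rm UL*}$ of unsupervised algorithms under the loss

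$$
\mathcal E^*(f,\theta)=\int\min_\pm e\big(\theta(t),\pm f(t,\cdot)\big)\,dt .
$$

This baseline must find the decision boundary without labels, but is given the best orientation at every $t$.

### 2.3 Brief overview of prior error bounds

**Gaussian mixtures.** Under its sample size conditions and for $s\le 1$, [19] obtains the excess risk rate $\min\{s,\ d/(sn_l+s^3n_u)\}$. Lelarge and Miolane [13] compute the limiting Bayes risk when the sample sizes are proportional to the dimension. Azar and Nadler [6] show that SSL can beat both baselines for sparse means. Their separation is computational and assumes the low-degree conjecture.

**Nonparametric classes.** Under cluster or density-sensitivity assumptions, SSL improves on SL once the unlabeled sample resolves the assumed structure [7, 15, 16]. A recent high-dimensional treatment is [18]. Göpfert et al. [9] study when such rate improvements are possible. These works do not establish a separation from both minimax baselines.

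## 3 Minimax rates for SSL

### 3.1 Minimax rate

Set

$$
\gamma=\frac{2\beta}{2\beta+m},\qquad h_l=n_l^{-1/(2\beta+m)},\qquad h_u=n_u^{-1/(4\beta+m)},\qquad h_0=\min\{h_l,h_u\}.
$$

A bump of width $h$ and height $h^\beta$ can be detected from labeled data when $h\gtrsim h_l$, and from unlabeled data when $h\gtrsim h_u$. Define an area and a length by

$$
A=\min\{h_0^{\alpha\beta-1},\,h_l^{\alpha\beta-1}\},\qquad r=\min\{h_l,\,A^{1/(m-1)}\}.
$$

The rate is $\rho(n_l,n_u)=D(n_l,n_u)+S(n_l,n_u)$, where the *direction term* and the *sign term* are

$$
D=\max_{h_0^\beta\le s\le1}\frac{s^{\alpha-1}}{(n_l+s^2n_u)^{\gamma}},\qquad\qquad S=A\,r^{1+\beta}.
$$

**Theorem 1 (Minimax rates for nonlinear 2-GMMs).** *Let $m\ge2$, $d\ge1$, $\beta>0$, $0<\alpha\le d$ and $\alpha\beta<m$. Let $M$ exceed a constant depending on $m,d,\alpha,\beta,L$. If $n_u$ is sufficiently large and $(\log n_u)^2\le n_l\le n_u$, then*

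$$
R_{\rm SSL}=\tilde\Theta\big(\rho(n_l,n_u)\big),\qquad R_{\rm SL}=\tilde\Theta\big(\rho(n_l,1)\big),\qquad R_{\rm UL+}=\tilde\Theta\big(\rho(1,n_u)\big).
$$

*If $d\ge2$, then also $R_{\rm UL*}=\tilde\Theta(D(1,n_u))$. The SSL rate is attained by a polynomial-time algorithm that does not use $\alpha$ or $M$.*

The lower bounds are proved in Appendix B and the upper bounds in Appendix C.

**Proof sketch.** Where the SNR is about $s$, the effective sample size is $n_l+s^2n_u$, as in [19]. The squared estimation error there is $(n_l+s^2n_u)^{-\gamma}$, and the excess risk is this error divided by $s$. Such a region can have volume $s^\alpha$. Taking the worst $s$ gives $D$.

The term $S$ has no counterpart in the linear model. Suppose that $h_u<h_l$ and $\alpha\beta>1$. Unlabeled data determines $\theta$ locally up to sign, and smoothness carries that sign from a cell to its neighbors. This fails only at *walls* of thickness $h_u$ on which the SNR is below $h_u^\beta$. The margin condition bounds their volume by $h_u^{\alpha\beta}$, and hence their area by $A$. An enclosed pocket of diameter $x$ has SNR at most $x^\beta$, so labels cannot orient it if $x\lesssim h_l$. The worst case has $A/r^{m-1}$ pockets of diameter $r$, each costing $r^{m+\beta}$.

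Both halves of this argument need care. For the lower bound, a wall of fixed shape leaks the sign, because weak evidence adds up along its surface. We build walls from many layers of independent random signs, and show that information does not percolate across them. For the upper bound, the walls can have any geometry. We control all geometries at once with the isoperimetric inequality.

> **Algorithm 1** (details in Appendix C)
>
> 1. Estimate $\theta$ from the labeled data by local polynomials. If $h_l\le h_u$, take this as the pilot estimate and go to step 4.
> 2. On cells of side $h_u$, fit a polynomial $p$ so that $pp^\top$ matches the unlabeled second moments. Glue the signs of adjacent cells on which $p$ is large.
> 3. Orient each resulting component with the labeled data. This gives the pilot.
> 4. Where the pilot shows that unlabeled data is the more informative sample, refit $p$ at a bandwidth adapted to the local SNR. Keep the orientation of the pilot.

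**Discussion of the details of the theorem.** A restriction of the form $\alpha\beta\le m$ is customary in lower bounds for nonparametric classification [5]. The condition $\alpha\le d$ allows $\theta$ to have nondegenerate zeros. Since $\rho(n_l,n_l)\asymp\rho(n_l,1)$, the omitted case $n_u<n_l$ has the SL rate. Symmetry of the means is not essential: $R_{\rm SSL}$ has the same rate if $Z$ is also shifted by an unknown Hölder function of $T$ (Appendix C.5).

### 3.2 Comparison of SSL with UL+ and SL in different regimes

**Corollary 2.** *In the setting of Theorem 1, suppose that $\alpha\beta>1$ and $\alpha<1+2\gamma$. Let $n_u=n_l^{x}$ for a fixed $x\ge1$, and put*

$$
x_1=1+\gamma,\qquad x_2=(1+\gamma)\frac{m-1}{\alpha\beta-1}>x_1 .
$$

*Then the minimax rates are those of Table 1. In particular, $R_{\rm SSL}/\min\{R_{\rm SL},R_{\rm UL+}\}$ tends to zero polynomially fast*

- *for every $x\in(1,x_2)$, if $\alpha>1$;*
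- *for every $x\in(x_1,x_2)$, if $\alpha\le1$.*

*If $\alpha>1$ and $x\in(1,x_1)$, then $R_{\rm SSL}/R_{\rm UL*}$ also tends to zero polynomially fast.*

| Paradigm | Regime | Rate |
|---|---|---|
| SL | any | $n_l^{-\gamma(1+\min\{\alpha,1\})/2}$ |
| UL+ | any | $n_u^{-\frac{(\alpha\beta-1)(m+\beta)}{(4\beta+m)(m-1)}}$ |
| SSL | $1\le x\le x_1$ and $\alpha\le1$ | the SL rate |
| SSL | $1\le x\le x_1$ and $\alpha>1$ | $n_l^{-(\gamma-\frac{\alpha-1}{2})}\;n_u^{-\frac{\alpha-1}{2}}$ |
| SSL | $x_1\le x\le x_2$ | $n_l^{-\frac{1+\beta}{2\beta+m}}\;n_u^{-\frac{\alpha\beta-1}{4\beta+m}}$ |
| SSL | $x\ge x_2$ | the UL+ rate |

*Table 1. Minimax excess risks, up to logarithmic factors.*

The corollary is proved in Appendix D. We distinguish three regimes.

**1. Unlabeled data is only slightly more plentiful than labeled data.** For $\alpha>1$, the gain starts at $n_u=n_l^{1+\epsilon}$ for every $\epsilon>0$. No rate gain is possible when $n_u=O(n_l)$, so this exponent cannot be lowered. In this regime labels must be used to learn the decision boundary itself. Even a correct orientation at every point does not let UL match SSL.

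**2. Unlabeled data finds the boundary but cannot orient it consistently.** For $x_1<x<x_2$, the labels in Algorithm 1 only choose signs, but they must choose polynomially many. The separation here is from UL+ and not from the local sign oracle. For $\alpha\le1$, the rate can be written as

$$
R_{\rm SSL}=\tilde\Theta\Big(R_{\rm SL}^{\frac{1+\beta}{\beta(1+\alpha)}}\cdot R_{\rm UL+}^{\frac{m-1}{m+\beta}}\Big).
$$

Both exponents approach one when $\alpha=1$, $\beta\downarrow1$ and $m\to\infty$. The two baseline rates cross at some $x\in(x_1,x_2)$. Hence, for every $\epsilon>0$, there is a fixed class and a regime in which

$$
R_{\rm SSL}\le\min\{R_{\rm SL},R_{\rm UL+}\}^{2-\epsilon}.
$$

**3. Unlabeled data is overabundant.** For $x\ge x_2$, the remaining pockets are too small for labels to orient. One global sign is then enough to attain the rate, as in the linear model.

The condition $\alpha\beta>1$ is sharp when $\alpha\le1$. If also $\alpha\beta\le1$, Theorem 1 gives the SL rate for every polynomially large $n_u$.

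## 4 Related work

**Covariate-dependent mixtures.** Our model is a two-component mixture of nonparametric regressions. Such mixtures have been studied without labels [4, 11], and discriminant analysis with covariate-dependent means has been studied with labels [12]. The SL rate in Table 1 has the form found by Audibert and Tsybakov [5]. The local exchange rate $s^2$ between the two samples is from [19], which builds on [21].

**Recovering signs.** Reconstructing a function locally up to sign and sewing the pieces together is familiar in phase retrieval [8]. So is the observation that stability depends on the connectivity of the region where the signal is large [3, 10]. Our lower bound uses the comparison of weak observations with erasure channels, which comes from work on synchronization and information percolation [1, 2, 14]. Our contribution is to show that, under smoothness and margin conditions alone, these mechanisms give matching bounds in both sample sizes.

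## 5 Discussion and future work

The conclusion that SSL can ignore one of its samples when learning the classifier does not survive a varying SNR. On a fixed nonparametric class, the two samples can contribute multiplicatively, and switching between SL and UL+ loses a polynomial factor.

Our bounds leave logarithmic gaps, and the algorithm uses $\beta$, $L$ and the distribution of $T$. We have not determined the rate for $\alpha>d$, where nondegenerate zeros are excluded and topology may make signs easier to propagate. With more than two classes, signs become permutations, and it would be interesting to know what replaces $S$.

## A Auxiliary results

Write $\lambda=\log n_u$ and $s_0=h_0^\beta$. The definitions and $\alpha\beta<m$ give

$$
h_0^{-(2\beta+m)}\le n_l+s_0^2n_u\le2h_0^{-(2\beta+m)},\qquad h_0\le r,\qquad Ar\le1,\qquad s_0^{1+\alpha}\le S. \tag{1}
$$

By the first relation, the expression maximized in $D$ is of order $s_0^{1+\alpha}$ at $s=s_0$. If $\alpha\le1$, this is its maximum, so $D\lesssim S$.

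**Lemma 3 (The linear model).** *Let $v,v'\in\mathbb R^d$ have norm at most $L$, and let $f:\mathbb R^d\to\{-1,1\}$.*

*(a) $e(-v,f)=e(v,-f)$ and $e(v,f)+e(v,-f)\asymp\|v\|$.*

*(b) For every $w\in\mathbb R^d$ and $v\ne0$, $e(v,\operatorname{sign}\langle w,\cdot\rangle)\le2\|w-v\|^2/\|v\|$.*

*(c) Let $v_\pm=ae_1\pm be_2$ have norm at most $L$, with $0\le b\le a$ and $a>0$. For all signs $\sigma,\sigma'$, we have $e(v_+,\sigma f)+e(v_-,\sigma'f)\gtrsim b^2/a$.*

*(d) The KL divergence between the models $v$ and $v'$ is $\|v-v'\|^2/2$ for a labeled sample. For an unlabeled sample it is $O(s^2\|v-v'\|^2)$, where $s=\max\{\|v\|,\|v'\|\}$.*

*Proof.* Let $\varphi$ be the standard Gaussian density on $\mathbb R^d$ and $\Phi$ the standard normal distribution function. Then

$$
e(v,f)=\int \mathbf 1\{f(z)\ne\operatorname{sign}\langle v,z\rangle\}\,e^{-\|v\|^2/2}\,|\sinh\langle v,z\rangle|\,\varphi(z)\,dz .
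$$

This gives (a), with the sum equal to $2\Phi(\|v\|)-1$.

For (b), the case $w=0$ follows from (a). Otherwise let $\vartheta$ be the angle between $w$ and $v$. The excess risk is $\Phi(\|v\|)-\Phi(\|v\|\cos\vartheta)\le\|v\|(1-\cos\vartheta)$, and $1-\cos\vartheta\le2\|w-v\|^2/\|v\|^2$.

For (c), first let $\sigma=\sigma'$. The set $\{|z_1|\le b/(2a),\ |z_2|\ge1\}$ has Gaussian measure $\gtrsim b/a$. On it the two Bayes rules disagree and $|\langle v_\pm,z\rangle|\ge b/2$. If $\sigma\ne\sigma'$, use the set $\{|z_1|\ge2,\ |z_2|\le1\}$, where the rules agree and $|\langle v_\pm,z\rangle|\ge a$.

For (d), the labeled case is standard. The unlabeled density is $\varphi(z)e^{-\|v\|^2/2}\cosh\langle v,z\rangle\gtrsim\varphi(z)$. The $\chi^2$ divergence is therefore at most a constant times

$$
\cosh\|v\|^2+\cosh\|v'\|^2-2\cosh\langle v,v'\rangle=\sum_{j\ge1}\frac{\|v^{\otimes2j}-v'^{\otimes2j}\|^2}{(2j)!}\le\|v-v'\|^2\sum_{j\ge1}\frac{(2j)^2s^{4j-2}}{(2j)!}. \qquad\square
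$$

**Lemma 4 (Smooth amplitudes).** *Let $W\subset[0,1]^m$ be closed and nonempty, and let $0<w\le1$. There is a smooth function $\Delta\asymp w+\operatorname{dist}(\cdot,W)$ with the following property. If $\|\partial^jF\|\lesssim\Delta^{-|j|}$ for all $|j|\le k+1$, then $c\Delta^\beta F$ satisfies the smoothness condition for a small constant $c>0$. The constants do not depend on $W$ or $w$.*

*Proof.* Every closed set has a regularized distance [17, Chapter VI, Theorem 2]. This function is smooth off the set and comparable to the distance $\delta$, and its derivatives of order $j$ are $O(\delta^{1-j})$, with constants independent of the set. Apply this to $W\times\{0\}\subset\mathbb R^{m+1}$ and evaluate at $(t,w)$ to define $\Delta(t)$.

Then $H=\Delta^\beta F$ satisfies $\|\partial^jH\|\lesssim\Delta^{\beta-|j|}$ for $|j|\le k+1$. This bounds the derivatives of order at most $k$. Now let $|j|=k$ and $x=\|t-t'\|$. If $x$ is below a small multiple of $\Delta(t)$, the mean value theorem gives

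$$
\|\partial^jH(t)-\partial^jH(t')\|\lesssim\Delta(t)^{\beta-k-1}x\lesssim x^{\beta-k}.
$$

Otherwise $\Delta(t)$ and $\Delta(t')$ are both $O(x)$, so both derivatives are $O(x^{\beta-k})$. $\square$

## B Proof of the lower bounds in Theorem 1

Sections B.1 and B.2 apply to all $1\le n_l\le n_u$ with $n_u$ large.

### B.1 Proof of the direction lower bound

Let $d\ge2$. We show that every SSL algorithm has worst-case risk $\gtrsim D$, even under the smaller loss $\mathcal E^*$. For $d=1$ we have $\alpha\le1$ and $D\lesssim S$, so this step is not needed.

Fix $s\in[s_0,1]$, and let $h=c'(n_l+s^2n_u)^{-1/(2\beta+m)}$ for a small constant $c'$. By (1), $h\le c's^{1/\beta}\le c's^{\alpha/m}$. The cube $W=[0,s^{\alpha/m}]^m$ thus contains $\asymp s^\alpha/h^m$ disjoint cubes of side $h$. Let $\chi_j$ be copies of a fixed smooth bump with values in $[0,1]$, rescaled to these cubes. Take $\Delta$ from Lemma 4 with $w=s^{1/\beta}$, and set

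$$
\theta_\omega=c\Big(\Delta^\beta e_1+h^\beta\sum_j\omega_j\chi_j\,e_2\Big),\qquad\omega_j\in\{-1,1\}.
$$

These functions satisfy the smoothness condition for small $c$. The set $\{\|\theta_\omega\|\le u\}$ is empty unless $u\gtrsim s$. For $s\lesssim u\le1$, its measure is $\lesssim(s^{\alpha/m}+u^{1/\beta})^m\lesssim u^\alpha$. Hence $\theta_\omega\in\mathcal F$ for large $M$.

On $W$, the first coordinate is of order $s$, and it dominates the second if $c'$ is small. By Lemma 3(d), changing one $\omega_j$ gives a total KL divergence of $O((n_l+s^2n_u)h^{m+2\beta})$, which is at most $1/2$. By Lemma 3(c), the two corresponding losses on cube $j$ sum to $\gtrsim h^{m+2\beta}/s$ for every classifier. Assouad's argument [20] gives risk

$$
\gtrsim s^{\alpha-1}h^{2\beta}\asymp s^{\alpha-1}(n_l+s^2n_u)^{-\gamma}.
$$

Maximizing over $s$ proves the claim.

### B.2 Proof of the sign lower bound

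**Scales.** Let $K=\lceil\lambda^2\rceil$. Since $\alpha\beta<m$, we can fix an integer $\kappa\ge1$ with $\kappa(m-1)\ge1+(\kappa+2)(\alpha\beta-1)_+$. Put $h=h_0K^{-\kappa-2}$, and let $\bar r$ be the largest multiple of $h$ that is at most $rK^{-\kappa}$. Then $\bar r\asymp rK^{-\kappa}$ and $\bar r\ge K^2h$. Let

$$
J=\big\lfloor(A/r^{m-1})^{1/m}\big\rfloor^m\asymp A/r^{m-1}.
$$

We have $J\bar r^{\,m-1}\le AK^{-\kappa(m-1)}$. Treating the cases $\alpha\beta\ge1$ and $\alpha\beta<1$ separately, the choice of $\kappa$ gives

$$
KJ\bar r^{\,m-1}\le x^{\alpha\beta-1}\qquad\text{for all }x\in[h,\bar r]. \tag{2}
$$

Tile the cube $[0,J^{1/m}\bar r]^m$ with $J$ *blocks* of side $\bar r$. Since $Jr^m\le Ar\le1$, this cube lies in $[0,1/2]^m$. Let $\Gamma$ be the union of the block boundaries. We divide the lattice $h\mathbb Z^m$ into three parts.

- The *wall* $W$ consists of the points of the tiled cube within $\ell_\infty$ distance $Kh$ of $\Gamma$.
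- The other points of block $j$ form its *core*.
- All points outside the tiled cube are *exterior*.

A lattice cell with a corner in $W$ is a *wall cell*. In any cell, the corners that are not in $W$ either all belong to one core or are all exterior.

**The prior.** Fix a nonnegative $\psi\in C_c^\infty((-1,1)^m)$ whose integer translates sum to one. Fix vectors $a_c\in\mathbb R^d$ for $c\in\{0,1\}^m$, to be chosen below. Assign a vector $v_z$ to each lattice point $hz$ by

$$
v_z=\begin{cases}\omega_z\,a_{z\bmod2}&\text{on the wall},\\ \sigma_j\,e_1&\text{on core }j,\\ e_1&\text{on the exterior},\end{cases}
$$

where all $\omega_z$ and $\sigma_j$ are independent uniform signs. Take $\Delta$ from Lemma 4 for the set $W$ and $w=h$. Define

$$
F(t)=\sum_zv_z\,\psi(t/h-z),\qquad\theta=c\,\Delta^\beta F .
$$

On wall cells, $\Delta\asymp h$ and $\|\partial^jF\|\lesssim h^{-|j|}$. On every other cell, $F$ is the constant $e_1$ or $-e_1$. Lemma 4 shows that $\theta$ satisfies the smoothness condition.

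**The margin condition.** After rescaling a cell to the unit cube, $F$ takes one of finitely many forms. We choose $(a_c)$ so that zero is a regular value of each form.

To see that this is possible, note that at a zero of $F$ some wall corner has positive weight, since otherwise $F=\pm e_1$ there. The corners of a cell have distinct residues modulo 2. The derivative of $F$ with respect to that corner's $a_c$ is therefore surjective. By the parametric form of Sard's theorem, zero is a regular value for almost every $(a_c)$. The choice depends only on $m$, $d$ and $\psi$.

By compactness and the implicit function theorem, every cell $Q$ now satisfies

$$
|\{t\in Q:\|F(t)\|\le u\}|\lesssim h^mu^d . \tag{3}
$$

Let $V(x)$ be the volume of the $x$-neighborhood of $W$. For $h\le x\le\bar r$, inequality (2) gives

$$
V(x)\lesssim J\bar r^{\,m-1}(Kh+x)\lesssim x^{\alpha\beta}.
$$

For $\bar r<x\lesssim1$, it gives $V(x)\lesssim J\bar r^{\,m}+x^m\lesssim x^{\alpha\beta}$.

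If $h^\beta\lesssim u\le1$, the set $\{\|\theta\|\le u\}$ lies within distance $O(u^{1/\beta})$ of $W$, so its measure is $O(u^\alpha)$. If $u$ is below a small multiple of $h^\beta$, only wall cells contribute. Their total volume is $O(h^{\alpha\beta})$, so (3) and $\alpha\le d$ bound the measure by a constant times

$$
h^{\alpha\beta}(u/h^\beta)^d\le u^\alpha .
$$

Thus every realization of $\theta$ belongs to $\mathcal F$ when $M$ is large.

**Unlabeled data does not cross the walls.** Replace the unlabeled sample by one whose size is Poisson with mean $2n_u$. It has at least $n_u$ points except with probability $e^{-\Omega(n_u)}$, which is negligible. Given the signs, the unlabeled data in different cells are now independent.

In a cell that is not a wall cell, their law does not depend on the signs. In a wall cell $Q$, it is one of at most $2^{2^m}$ laws $P_{Q,v}$, indexed by the corner values $v$. Negating all corner values leaves this law unchanged.

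On $Q$ we have $\|\theta\|\lesssim h^\beta$. By Lemma 3(d), any two of these laws have KL divergence $O(n_uh^{m+4\beta})=o(1)$. By Pinsker's inequality, their pointwise minimum has mass $1-p_Q$, where $p_Q=o(1)$ uniformly in $Q$. We can therefore write

$$
P_{Q,v}=(1-p_Q)P_Q^0+p_QP^1_{Q,v},
$$

where $P^0_Q$ does not depend on $v$, and $P^1_{Q,v}$ is unchanged when all corner values are negated.

Generate the data by declaring each wall cell *open* with probability $p_Q$, independently of everything else. Open cells use $P^1_{Q,v}$ and the other wall cells use $P^0_Q$.

Let $\mathcal C_j$ be the smallest set of lattice points that contains core $j$ and contains all corners of every open cell that it touches. If $\mathcal C_j$ meets $\Gamma$, there is a chain of $K$ distinct open cells that starts in block $j$ and in which consecutive cells share a corner. The probability of such a chain is at most

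$$
h^{-m}\big(3^m\max_Qp_Q\big)^K\le e^{O(\lambda)-K}\le\tfrac12 .
$$

**Labeled data does not orient the pockets.** Condition on a set of open cells for which $\mathcal C_j$ avoids $\Gamma$. Then $\mathcal C_j$ lies in the interior of block $j$. Consider the map that negates $v_z$ on all of $\mathcal C_j$. It has four properties.

1. It is an involution that preserves the prior.
2. It preserves the conditional law of the unlabeled data, because each open cell has either all or none of its corners negated.
3. It changes $\theta$ only in block $j$, where $\|\theta\|\lesssim\bar r^{\,\beta}$. The KL divergence between the two laws of the labeled sample is thus $O(n_l\bar r^{\,m+2\beta})=o(1)$.
4. It negates $\theta$ on the central cube of side $\bar r/2$ in block $j$, where $\|\theta\|\gtrsim\bar r^{\,\beta}$.

For each pair of sign configurations exchanged by this map, the two data laws have total variation distance at most $1/2$. By property 4 and Lemma 3(a), the two excess risks on block $j$ sum to $\gtrsim\bar r^{\,m+\beta}$ for every classifier. The expected excess risk on block $j$ is therefore $\gtrsim\bar r^{\,m+\beta}$.

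The conditioning event has probability at least $1/2$. Summing over blocks shows that every SSL algorithm has Bayes risk

$$
\gtrsim J\bar r^{\,m+\beta}\asymp S\,K^{-\kappa(m+\beta)} .
$$

Together with Section B.1, this proves the lower bound on $R_{\rm SSL}$.

### B.3 Proof of the lower bounds for the baselines

An SL algorithm is an SSL algorithm for $n_u=n_l$, and $\rho(n_l,n_l)\asymp\rho(n_l,1)$. This gives the bound on $R_{\rm SL}$. Section B.1 with $n_l=1$ gives $R_{\rm UL+}\ge R_{\rm UL*}\gtrsim D(1,n_u)$ when $d\ge2$.

It remains to show that the global sign oracle does not remove $S(1,n_u)$. Use the prior of Section B.2 with $n_l=1$. On $[3/4,1]^m$, the function $\theta$ is deterministic and bounded away from zero. Given an unsupervised $\hat f$, let $\tilde f$ be the one of $\pm\hat f$ with smaller excess risk on this region. It is a function of the data alone. By Lemma 3(a), $\mathcal E(-\tilde f,\theta)\ge c_0$ for a constant $c_0\in(0,1)$. Hence

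$$
\min_\pm\mathcal E(\pm\hat f,\theta)\ge c_0\,\mathcal E(\tilde f,\theta),
$$

and Section B.2 applies to $\tilde f$. $\square$

## C Proof of the upper bounds in Theorem 1

Put $N_l=n_l/\lambda$ and $N_u=n_u/\lambda$. In this appendix, all of $h_l,h_u,h_0,s_0,A,r,D,S$ are evaluated at $(N_l,N_u)$. This increases the claimed rate by at most a power of $\lambda$. Since $D\gtrsim1/n_u$, we may discard events of probability $O(1/n_u)$.

We write $\|\cdot\|_Q$ for the supremum norm on $Q$. The constants $C_1,\dots,C_4$ are chosen in this order and depend only on $m,d,\beta,L$.

### C.1 Local estimates

Let $Q$ be a dyadic cube of side $h$, and let $Q^+$ be its union with the neighboring cubes of the same size. Let $\Pi_Q$ be the $L^2(Q)$ projection onto polynomials of degree at most $2k$. Its kernel $\mathcal K_Q$ is $O(h^{-m})$ on $Q\times Q$, so $\Pi_Q$ is bounded in supremum norm. Define

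$$
\mu_Q(t)=\frac1{n_l}\sum_{T_i\in Q}\mathcal K_Q(t,T_i)\,Y_iZ_i,\qquad
\Sigma_Q(t)=\frac1{n_u}\sum_{T_i\in Q}\mathcal K_Q(t,T_i)\,(Z_iZ_i^\top-I_d),
$$

where the first sum is over labeled data and the second over unlabeled data. Their means are $\Pi_Q\theta$ and $\Pi_Q(\theta\theta^\top)$.

In an orthonormal basis, each coefficient is an average of variables with variance $O(1)$ and Bernstein scale $O(h^{-m/2})$. By Bernstein's inequality and a union bound, we may assume that

$$
\|\mu_Q-\Pi_Q\theta\|_Q\lesssim(N_lh^m)^{-1/2},\qquad\|\Sigma_Q-\Pi_Q(\theta\theta^\top)\|_Q\lesssim\nu:=(N_uh^m)^{-1/2}, \tag{4}
$$

for all dyadic cubes with $N_lh^m\ge1$ and $N_uh^m\ge1$, respectively.

Let $p_Q$ minimize $\|pp^\top-\Sigma_Q\|_Q$, up to an additive error $\nu$, over $\mathbb R^d$-valued polynomials $p$ of degree at most $k$. This problem has constant dimension, so a grid search solves it in polynomial time.

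**Lemma 5 (Local recovery up to sign).** *Under (4), there is a sign $\sigma_Q$ such that*

$$
\|\sigma_Qp_Q-\theta\|_{Q^+}\lesssim h^\beta+\min\{\sqrt\nu,\ \nu/\|\theta\|_Q\}.
$$

*Proof.* Write $p=p_Q$. Let $q$ be the Taylor polynomial of $\theta$ of degree $k$ at the center of $Q$. Then $\|\theta-q\|_{Q^+}\le b$ with $b\asymp h^\beta$. Since $\Pi_Q$ fixes $qq^\top$, the bound (4) and the choice of $p$ give

$$
\|pp^\top-qq^\top\|_Q\lesssim\nu+b\|q\|_Q+b^2 .
$$

The matrix $pp^\top-qq^\top$ is the symmetric part of $(p-q)(p+q)^\top$. At each point, its Frobenius norm is at least $\|p-q\|\,\|p+q\|/\sqrt2$. A product of nonzero polynomials is nonzero, so compactness and rescaling give

$$
\|pp^\top-qq^\top\|_Q\gtrsim\|p-q\|_Q\,\|p+q\|_Q\ge\delta\max\{\delta,\|q\|_Q\},\qquad\delta:=\min_\pm\|p\pm q\|_Q .
$$

Suppose that $\delta$ exceeds a large multiple of $b$. Then the terms $b\|q\|_Q+b^2$ can be absorbed, and $\|\theta\|_Q\le2\max\{\delta,\|q\|_Q\}$. It follows that $\delta^2\lesssim\nu$ and $\delta\|\theta\|_Q\lesssim\nu$. In all cases, therefore, $\delta$ satisfies the claimed bound. Finally, the supremum norms of a polynomial of degree $k$ on $Q$ and on $Q^+$ are comparable. $\square$

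### C.2 The pilot estimate

**Step 1.** Let $\mu$ equal $\mu_Q$ on each cube of a dyadic grid of side $\asymp h_l$. By (4) and Taylor's theorem, $\|\mu-\theta\|_\infty\le C_1h_l^\beta$. If $h_l\le h_u$, the pilot is $g=\mu$. For steps 2 and 3, assume $h_u<h_l$.

**Step 2.** Use a dyadic grid of side $h\asymp h_u$, so that $\nu\asymp h^{2\beta}$. For large $C_1$, Lemma 5 gives

$$
\|\sigma_Qp_Q-\theta\|_{Q^+}\le\varepsilon:=C_1h_u^\beta .
$$

Call $Q$ *clear* if $\|p_Q\|_Q>C_2\varepsilon$. By equivalence of norms on polynomials, we can choose $C_2\ge3$ so that clear cubes satisfy $\int_Q\|p_Q\|^2\ge4\varepsilon^2|Q|$. On all other cubes, $\|\theta\|_Q\le(C_2+1)\varepsilon$.

Suppose that two clear cubes $Q,Q'$ share a face. Then $\|p_Q-\tau p_{Q'}\|_Q$ is at most $2\varepsilon$ for $\tau=\sigma_Q\sigma_{Q'}$, and it exceeds $4\varepsilon$ for the opposite sign. Their relative sign is thus determined by the data.

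Let $G$ be a face-connected component of clear cubes. Propagating relative signs along a spanning tree gives a piecewise polynomial $g_G$ with $\|\sigma_Gg_G-\theta\|_G\le\varepsilon$ for one unknown sign $\sigma_G$. Put $E_G=\int_G\|g_G\|^2\ge4\varepsilon^2|G|$. The Cauchy–Schwarz and triangle inequalities give

$$
\sigma_G\int_G\langle g_G,\theta\rangle\ge\tfrac12E_G,\qquad\int_G\|\theta\|^2\le\tfrac94E_G .
$$

**Step 3.** Estimate $\sigma_G$ by the sign of $\sum_{T_i\in G}Y_i\langle Z_i,g_G(T_i)\rangle$, summed over labeled data. Condition on the unlabeled data, and let $U=\sigma_G\mathbf 1_G(T)\,Y\langle Z,g_G(T)\rangle$. Since $\theta$ and $g_G$ are bounded, for $0<y\le1$ we have

$$
\mathbb Ee^{-yU}=1+\int_G\Big(e^{-y\sigma_G\langle\theta,g_G\rangle+y^2\|g_G\|^2/2}-1\Big)\le1-\tfrac y2E_G+O(y^2E_G).
$$

Taking $y$ to be a small constant shows that the sign is wrong with probability at most $e^{-\Omega(n_lE_G)}$. There are at most $n_u$ components. By a union bound, we may assume that

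$$
\int_G\|\theta\|^2\lesssim1/N_l\qquad\text{for every wrongly oriented }G. \tag{5}
$$

Let $g$ equal the oriented $g_G$ on each component, and zero elsewhere. As a last correction, wherever $\|\mu(t)\|\ge C_3h_l^\beta$, replace $g(t)$ by whichever of $\pm g(t)$ is closer to $\mu(t)$. For large $C_3$, such a point lies in a clear cube, and the selected value is within $\varepsilon$ of $\theta(t)$.

### C.3 Proof of the bound on the sign error

Define the set where the pilot fails by

$$
B=\{t:\|g(t)-\theta(t)\|>(C_2+1)C_1s_0\}.
$$

**Lemma 6.** $\int_B\|\theta\|\lesssim S$.

*Proof.* If $h_l\le h_u$, then $B$ is empty. Otherwise $B$ lies in the union of the wrongly oriented components. The last correction in step 3 also ensures that $\|\theta\|\lesssim h_l^\beta$ on $B$. The margin condition then gives $\int_B\|\theta\|\lesssim h_l^{\beta(1+\alpha)}$, which equals $S$ when $\alpha\beta\le1$.

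Now let $\alpha\beta>1$, so that $A=h_u^{\alpha\beta-1}$. By the margin condition, at most $O(h^{\alpha\beta-m})$ cubes are not clear. Let $P(G)$ be the area of the part of $\partial G$ inside $(0,1)^m$. This part consists of faces of cubes that are not clear, so

$$
\sum_GP(G)\lesssim h^{\alpha\beta-m}\,h^{m-1}\asymp A. \tag{6}
$$

If $|G|>1/2$, the margin condition gives $\int_G\|\theta\|^2\gtrsim1$. Since $N_l\ge\lambda$ is large, (5) shows that such a component is oriented correctly.

Let $|G|\le1/2$, and put $x=|G|^{1/m}\ge h$. The relative isoperimetric inequality in the cube states that $|G|^{(m-1)/m}\lesssim P(G)$. Thus

$$
x^{m-1}\lesssim P(G)\lesssim A. \tag{7}
$$

We next show that $\|\theta\|_G\lesssim x^\beta$. Let $t\in G$. For a large constant $C$, the grid cubes within $\ell_\infty$ distance $Cx$ of $t$ form a face-connected set of volume greater than $|G|$. One of them, say $Q$, is therefore not clear. The Taylor polynomial of $\theta$ at the center of $Q$ is $O(h^\beta)$ on $Q$. At $t$ it is then $O(h^\beta(x/h)^k)=O(x^\beta)$. The Taylor remainder is also $O(x^\beta)$, which proves the claim.

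If $G$ is wrongly oriented, this claim, (5) and the Cauchy–Schwarz inequality give

$$
\int_G\|\theta\|\lesssim\min\big\{x^{m+\beta},\ x^{m/2}h_l^{\beta+m/2}\big\}\le x^{m-1}\min\{x,h_l\}^{1+\beta}\lesssim P(G)\,r^{1+\beta}.
$$

The middle inequality uses $m\ge2$, and the last uses (7). Summing over $G$ and applying (6) completes the proof. $\square$

### C.4 Proof of the bound on the direction error

**Step 4.** Fix $t$, and put $\hat s=\|g(t)\|$. Suppose that $\hat s\ge C_4s_0$ and $\hat s^2N_u\ge N_l$. Take a dyadic cube $Q\ni t$ of side $h\asymp(\hat s^2N_u)^{-1/(2\beta+m)}$, and let $\hat\theta(t)$ be whichever of $\pm p_Q(t)$ is closer to $g(t)$. At all other points, let $\hat\theta(t)=g(t)$. The output is $\hat f(t,z)=\operatorname{sign}\langle\hat\theta(t),z\rangle$.

We claim that, for $t\notin B$ and $s=\max\{\|\theta(t)\|,s_0\}$,

$$
\|\hat\theta(t)-\theta(t)\|^2\lesssim(N_l+s^2N_u)^{-\gamma}. \tag{8}
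$$

If the pilot is kept, then $s\lesssim s_0$ or $s^2N_u\lesssim N_l$. In either case, (1) shows that the right side is $\gtrsim s_0^2$. The left side is $O(s_0^2)$ because $t\notin B$.

If the pilot is refitted, then $\hat s\asymp\|\theta(t)\|=s$ for large $C_4$. The bandwidth satisfies $N_uh^m\ge1$ and $\nu/s\asymp h^\beta$. Lemma 5 gives

$$
\|\sigma_Qp_Q(t)-\theta(t)\|\lesssim(s^2N_u)^{-\gamma/2}\lesssim(N_l+s^2N_u)^{-\gamma/2}\le s_0 .
$$

The constants here do not grow with $C_4$. Thus $\sigma_Qp_Q(t)$ is within $O(s_0)$ of $g(t)$, while $\|g(t)\|\ge C_4s_0$. For large $C_4$, the algorithm selects $\sigma_Qp_Q(t)$, and (8) follows.

We now add up the excess risk. By Lemma 3(a) and Lemma 6, the set $B$ contributes $O(S)$. The set $\{\|\theta\|\le s_0\}$ contributes $O(s_0^{1+\alpha})=O(D)$. Split the remaining points into $O(\lambda)$ dyadic bands $\{s<\|\theta\|\le2s\}$. By Lemma 3(b), the margin condition and (8), each band contributes

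$$
\lesssim s^{\alpha-1}(N_l+s^2N_u)^{-\gamma}\lesssim D .
$$

Hence $\mathbb E\,\mathcal E(\hat f,\theta)\lesssim\lambda D+S$, which proves the upper bound on $R_{\rm SSL}$.

### C.5 The baselines and unknown centers

**SL.** Use $\hat\theta=\mu$. It satisfies (8) with $N_u=1$ at every point, and the same summation applies.

**UL\* and UL+.** Set $N_l=1$, and run only steps 2 and 4, orienting the components arbitrarily. Step 4 commutes with changes of sign. With the local sign oracle, the set $B$ is empty, and the risk is $O(\lambda D)$.

With the global sign oracle, there is nothing to prove if $\alpha\beta\le1$, since then $S=1$. Otherwise choose the global sign that correctly orients the component with $|G|>1/2$, if there is one. The proof of Lemma 6 bounds the cost of each other component by $x^{m+\beta}\lesssim P(G)A^{(1+\beta)/(m-1)}$. By (6), their total cost is $O(S)$. This completes the proof of Theorem 1. $\square$

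**Unknown centers.** Suppose that $Z=\eta(T)+Y\theta(T)+\xi$, where $\eta$ is unknown and satisfies the smoothness condition. The SSL lower bound still holds, because $\eta=0$ is allowed.

For the upper bound, half of the unlabeled sample gives a local polynomial estimate with $\|\hat\eta-\eta\|_\infty^2\lesssim N_u^{-\gamma}$. Run the algorithm on $Z-\hat\eta(T)$ with the remaining data. The proof changes in three places.

- The conditional mean of $Y(Z-\hat\eta(T))$ is still $\theta(T)$. The additional noise is bounded and symmetric, so (4) for labeled data and (5) are unchanged.
- The second moments acquire a bias $O(N_u^{-\gamma})$. This is $O(h^{2\beta})$ at every bandwidth used, so the term $b^2$ in Lemma 5 absorbs it.
- The decision threshold moves by at most $\|\hat\eta-\eta\|_\infty$. The first-order effects on the two classes cancel, so the risk increases by $O(N_u^{-\gamma})=O(D)$.

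## D Proof of Corollary 2

Note that $h_l\le h_u$ exactly when $x\le x_1$.

Let $1\le x\le x_1$. Then $r=h_l$ and $S=s_0^{1+\alpha}$, where $s_0=n_l^{-\gamma/2}$. If $\alpha\le1$, then $\rho\asymp S$. If $1<\alpha<1+2\gamma$, the maximum in $D$ is attained, up to constants, at $s=(n_l/n_u)^{1/2}\in[s_0,1]$. This gives

$$
D\asymp n_l^{-\gamma}(n_l/n_u)^{(\alpha-1)/2}\gtrsim S .
$$

Taking $x=1$ yields the SL rate.

Let $x\ge x_1$. Then $s^2n_u\ge n_l$ for all $s\ge s_0$. Since $\alpha<1+2\gamma$, we get $D\asymp s_0^{1+\alpha}\le S$. Moreover, $r=h_l$ exactly when $x\le x_2$. This gives the last two rows of Table 1. The same calculation with $n_l=1$ gives the UL+ rate and $D(1,n_u)\asymp h_u^{\beta(1+\alpha)}$.

The formulas agree at the boundaries between regimes, and both exponents in each product law are strictly positive. Increasing $n_u$ from $n_l$ into a product regime therefore gains a polynomial factor over SL. Likewise, increasing $n_l$ beyond $n_u^{1/x_2}$ gains a polynomial factor over UL+.

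Finally, at $n_l=n_u^{1/x_1}$ the SSL rate equals $h_u^{\beta(1+\alpha)}$, which is the rate of $R_{\rm UL*}$. If $\alpha>1$, it decreases polynomially as $n_l$ grows beyond this value. $\square$
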